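# A Cavity Proof of the Second-Order Error Formula for Gallager Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Tanaka, Ikeda, and Amari on the error of the belief propagation decoder for Gallager codes with soft parity checks. The theorem gives the error at an equilibrium to second order in the strength $\rho$ of the checks, as $\rho\to0$. The proof compares log-odds instead of expectations. When the checks containing a bit are removed and then restored, the log-odds of that bit change by an odd function of the strength of the restored checks, so there is no quadratic term to compute. What remains is a first-order perturbation, and the theorem follows term by term from the covariance of two products of independent bits.

## 1 Introduction

Gallager codes [1] are decoded in practice by belief propagation [2], which returns only approximate marginals when the graph of the code has loops. Tanaka, Ikeda, and Amari [3] measured the discrepancy for an individual code of finite length. They gave the parity checks a finite strength $\rho$ and found the term of order $\rho^2$ in the error explicitly. That term is zero if any two columns of the parity-check matrix overlap in at most one position.

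Their derivation, developed further in [4], uses information geometry. A second-order expansion produces an embedding curvature tensor, whose components then have to be evaluated. Later work offers two other ways to study the error. One writes the posterior as its approximation times a product of correction factors, and expands the product. This yields the loop series [5, 6, 7, 8] and the corrections to expectation propagation [9]. The other is the cavity method [10], which Montanari and Rizzo [11] combined with linear response to correct belief propagation. Their scheme was extended to general factor graphs in [12, 13].

In this paper, we take the cavity distribution from the second line of work and use it to prove the theorem of [3] in full. Our observation is that a symmetry of the log-odds reduces the theorem to a first-order calculation. The proof needs no curvature, no loop expansion, and no correlation of more than two functions. Sections 2 and 3 fix the notation, and Sections 4 and 5 contain the whole argument.

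## 2 Gallager codes

Let $A$ be any binary $K\times N$ parity-check matrix, and let $\mathcal L(r)\equiv\{j\mid A_{rj}=1\}$. We write the noise vector as $\mathbf x\in\{-1,1\}^N$ and the observed syndrome as $\mathbf z\in\{-1,1\}^K$. For a set $S$ of indices, $x_S$ denotes $\prod_{j\in S}x_j$, and likewise for other vectors. An empty product is 1.

The posterior studied in [3] is

$$
p(\mathbf x)\propto\exp\Big[\beta\mathbf 1\cdot\mathbf x+\rho\sum_{r=1}^Kc_r(\mathbf x)\Big],\qquad c_r(\mathbf x)\equiv z_r\,x_{\mathcal L(r)}. \tag{1}
$$

Here $\beta$ describes the binary symmetric channel, and $\rho>0$ is the strength of the checks. The goal of decoding is to find the expectations $E_p[x_i]$.

All estimates below are for $\rho\to0$, with constants depending only on $N$ and $K$.

## 3 Decoding

For a positive distribution $\nu$, define the *field* on bit $j$ as half its log-odds:

$$
h_j(\nu)\equiv\frac12\log\frac{\nu(x_j=1)}{\nu(x_j=-1)},\qquad\text{so that}\quad E_\nu[x_j]=\tanh h_j(\nu).
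$$

The belief propagation decoder keeps a vector $\boldsymbol\xi_r\in\mathbb R^N$ for each check, initially zero, and alternates two steps.

**Vertical step:** Form the factorizable distributions

$$
q(\mathbf x)\propto\exp\Big[\Big(\beta\mathbf 1+\sum_s\boldsymbol\xi_s\Big)\cdot\mathbf x\Big],\qquad q_r(\mathbf x)\propto q(\mathbf x)\,e^{-\boldsymbol\xi_r\cdot\mathbf x}. \tag{2}
$$

**Horizontal step:** Attach check $r$ to $q_r$, and record the change in the fields:

$$
p_r\propto q_r\,e^{\rho c_r},\qquad \xi_{rj}=h_j(p_r)-h_j(q_r). \tag{3}
$$

From now on we fix an arbitrary *equilibrium*, that is, a simultaneous solution of Eqs. (2) and (3). We write $\langle\cdot\rangle$ and $\mathrm{Cov}$ for expectation and covariance under $q$. The output of the decoder is $\eta_i\equiv\langle x_i\rangle$, and the decoding error is $E_p[x_i]-\eta_i$. In the notation of [3], this error is $\eta_i(\beta\mathbf 1,\rho\mathbf 1)-\eta_i(\boldsymbol\theta^*,\mathbf 0)$.

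## 4 Cavity characterization of equilibrium

Suppose that $x_j$ is independent of the other bits under $\nu$. Let $d$ be a bounded function of those other bits, and let $\nu'\propto\nu\,e^{\rho x_jd}$. Then $\nu'(x_j=\pm1)\propto\nu(x_j=\pm1)\,E_\nu[e^{\pm\rho d}]$, and hence

$$
h_j(\nu')-h_j(\nu)=\tfrac12\Big(\log E_\nu[e^{\rho d}]-\log E_\nu[e^{-\rho d}]\Big)=\rho\,E_\nu[d]+O(\rho^3). \tag{4}
$$

There is no quadratic term because, for each fixed $\nu$, the middle expression is odd in $\rho$. The constant in the remainder depends only on $\max|d|$, so Eq. (4) also applies when $\nu$ varies with $\rho$.

We apply Eq. (4) first to the decoder. Put $d_{rj}\equiv z_r\,x_{\mathcal L(r)\setminus j}$ for $j\in\mathcal L(r)$, so that $c_r=x_jd_{rj}$, and put $d_{rj}\equiv0$ otherwise. Taking $\nu=q_r$, we obtain from Eq. (3)

$$
\xi_{rj}=\rho\,E_{q_r}[d_{rj}]+O(\rho^3). \tag{5}
$$

This holds also for $j\notin\mathcal L(r)$, where $\xi_{rj}=0$ because $q_r$ is factorizable and $c_r$ does not involve $x_j$.

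We apply it next to the posterior. Fix a bit $i$, and delete the checks that contain it: let $b_s\equiv0$ if $i\in\mathcal L(s)$, and $b_s\equiv c_s$ otherwise. Under the *cavity distribution*

$$
\mu\propto\exp\Big[\beta\mathbf 1\cdot\mathbf x+\rho\sum_sb_s\Big]\propto q\,\exp\Big[\sum_s(\rho b_s-\boldsymbol\xi_s\cdot\mathbf x)\Big], \tag{6}
$$

the bit $x_i$ is independent of the others and has field $\beta$. Since $p\propto\mu\exp[\rho x_i\sum_rd_{ri}]$, Eq. (4) gives

$$
h_i(p)=\beta+\rho\sum_rE_\mu[d_{ri}]+O(\rho^3).
$$

Subtracting $h_i(q)=\beta+\sum_r\xi_{ri}$ and using Eq. (5), we find

$$
h_i(p)-h_i(q)=\rho\sum_{r:\,i\in\mathcal L(r)}\Big(E_\mu[d_{ri}]-E_{q_r}[d_{ri}]\Big)+O(\rho^3). \tag{7}
$$

Because of the factor $\rho$ in front, the two expectations are needed only to first order.

## 5 Main result

First-order changes of expectations are given by linear response. If $\nu'\propto\nu\,e^W$ with $\max|W|=O(\rho)$, and $f$ is bounded, then

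$$
E_{\nu'}[f]-E_\nu[f]=\frac{\mathrm{Cov}_\nu[f,e^W]}{E_\nu[e^W]}=\mathrm{Cov}_\nu[f,W]+O(\rho^2). \tag{8}
$$

By Eq. (5), every $\boldsymbol\xi_s$ is $O(\rho)$. Equations (2) and (6) therefore exhibit each $q_s$, and also $\mu$, as such a perturbation of $\nu=q$. In particular, Eq. (5) gives $\xi_{sj}=\rho\langle d_{sj}\rangle+O(\rho^2)$.

For $i\in\mathcal L(r)$ we have $b_r=0$, so the term $s=r$ in Eq. (6) is exactly the perturbation that defines $q_r$. It cancels when we apply Eq. (8) to $\mu$ and to $q_r$ and subtract:

$$
E_\mu[d_{ri}]-E_{q_r}[d_{ri}]=\sum_{s:\,s\ne r}\mathrm{Cov}\big[d_{ri},\,\rho b_s-\boldsymbol\xi_s\cdot\mathbf x\big]+O(\rho^2)=\rho\sum_{s:\,s\neq r}T_{rs}+O(\rho^2),
$$

where

$$
T_{rs}\equiv\mathrm{Cov}[d_{ri},b_s]-\sum_j\langle d_{sj}\rangle\,\mathrm{Cov}[d_{ri},x_j]. \tag{9}
$$

Note that $T_{rs}=0$ if $i\notin\mathcal L(r)$. We insert this into Eq. (7) and apply $\tanh$, whose derivative at $h_i(q)$ is $1-\eta_i^2$ and whose second derivative is bounded. The result is

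$$
E_p[x_i]-\eta_i=\rho^2(1-\eta_i^2)\sum_{r,s:\,r\ne s}T_{rs}+O(\rho^3). \tag{10}
$$

Writing out the covariances gives Theorem 1 of [3].

**Theorem 1** (Tanaka, Ikeda, and Amari). For an ordered pair $(r,s)$ of checks, let $I\equiv\mathcal L(r)\cap\mathcal L(s)$, and let $D\equiv\mathcal L(r)\,\triangle\,\mathcal L(s)$ be the symmetric difference. At every equilibrium and for every bit $i$, as $\rho\to0$,

$$
\begin{aligned}
E_p[x_i]-\eta_i=\rho^2(1-\eta_i^2)\Bigg[&-\eta_i\sum_{\substack{r,s:\ r\ne s\\ i\in I}}z_rz_s\,\eta_D\sum_{j\in I\setminus i}(1-\eta_j^2)\,\eta_{I\setminus\{i,j\}}^2\\
&+\sum_{\substack{r,s:\\ i\in\mathcal L(r)\setminus\mathcal L(s)}}z_rz_s\,\eta_{D\setminus i}\Big(1-\eta_I^2-\sum_{j\in I}(1-\eta_j^2)\,\eta_{I\setminus j}^2\Big)\Bigg]+O(\rho^3).
\end{aligned} \tag{11}
$$

*Proof.* The bits are independent under $q$, and $x_j^2=1$. Hence, for any index sets $S$ and $S'$,

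$$
\mathrm{Cov}[x_S,x_{S'}]=\eta_{S\triangle S'}\,\big(1-\eta_{S\cap S'}^2\big). \tag{12}
$$

Let $i\in\mathcal L(r)$. The $j$th summand in Eq. (9) is zero unless $j\in I\setminus i$, and then it equals

$$
z_rz_s\,(1-\eta_j^2)\;\eta_{\mathcal L(r)\setminus\{i,j\}}\;\eta_{\mathcal L(s)\setminus j}.
$$

If $i\in\mathcal L(s)$, the last two factors multiply to $\eta_i\,\eta_D\,\eta^2_{I\setminus\{i,j\}}$, and $b_s=0$. These pairs give the first line of Eq. (11).

If $i\notin\mathcal L(s)$, they multiply to $\eta_{D\setminus i}\,\eta^2_{I\setminus j}$, and $\mathrm{Cov}[d_{ri},b_s]=z_rz_s\,\eta_{D\setminus i}(1-\eta_I^2)$. These pairs give the second line. ∎

**Corollary 2** ([3]). If any two columns of $A$ overlap in at most one position, then the decoding error at every equilibrium is $O(\rho^3)$.

*Proof.* The hypothesis says that $A$ has no $2\times2$ submatrix of ones, so $|I|\le1$ whenever $r\ne s$. The inner sum in the first line of Eq. (11) is then empty. The parenthesis in the second line is $1-1=0$ if $I=\emptyset$, and $1-\eta_j^2-(1-\eta_j^2)=0$ if $I=\{j\}$. ∎

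## 6 Discussion

The proof is now complete. We close by comparing it with other routes and recording two by-products.

**Other routes.** The geometrical derivation, as presented in [3], expands the expectations to second order and then evaluates a product of two differential operators on them. The shortest alternative that we know starts from the identity $p\propto q\prod_r(1+U_r)$, where $U_r=p_r/q-1$; see [6, 9] and [8, Sec. 2.3]. We have not seen it carried through to Eq. (11), but the steps would be these:

1. Discard the terms linear in the $U_r$ by the equilibrium condition, leaving the three-point moments $\langle(x_i-\eta_i)U_rU_s\rangle$.
2. Expand each $U_r$ in centered monomials and find the coefficients to first order.
3. Pair the monomials. For $i\in I$ this gives three families of terms, which mostly cancel.
4. Sum the remaining terms over the subsets of $I$.

Both routes thus pass through a three-point quantity. Here Eq. (4) removes the factor $x_i$ before any correlation is computed. The only correlation needed is Eq. (12), and each ordered pair $(r,s)$ in Eq. (10) gives its term of Eq. (11) directly. In return for its extra work, the loop series provides an exact identity to all orders, which our argument does not.

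The cavity distribution and Eqs. (4) and (8) are standard tools. In [11, 12, 13], cavity distributions at different bits are linked by consistency equations, which are solved to obtain improved marginals. Our proof uses one cavity and solves no equations. Nor does it differentiate the equilibrium with respect to $\rho$, so it requires neither uniqueness nor smoothness of the equilibrium.

**The curvature form.** The principal term is also written in [3, Eq. (24)] as $\frac{\rho^2}{2}\sum_{r\ne s}B_{rs}\eta_i$, and this form follows from Eq. (10) as well. By definition, $B_{rs}\eta_i$ is the mixed derivative at $t=t'=0$ of the mean of $x_i$ under the distribution proportional to $q\,e^{tw_r+t'w_s}$, where

$$
w_r\equiv c_r-\sum_j\frac{\mathrm{Cov}[x_j,c_r]}{1-\eta_j^2}\,x_j=c_r-\sum_j\langle d_{rj}\rangle x_j .
$$

With $\bar f\equiv f-\langle f\rangle$, this derivative is $\langle\bar x_i\bar w_r\bar w_s\rangle$. Put $u_r\equiv b_r-\sum_{j\ne i}\langle d_{rj}\rangle x_j$. Then $\bar w_r=\bar u_r+x_i\bar d_{ri}$, and neither $u_r$ nor $d_{ri}$ involves $x_i$. Averaging over $x_i$ gives

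$$
B_{rs}\eta_i=(1-\eta_i^2)\big\langle\bar d_{ri}\bar u_s+\bar d_{si}\bar u_r\big\rangle=(1-\eta_i^2)(T_{rs}+T_{sr}),
$$

and summing over $r\ne s$ proves the claim.

**Dependence on the code length.** If all row and column weights of $A$ are at most $\ell$, the constant in the remainder of Eq. (11) can be taken to depend only on $\ell$. Every step above involves a number of nonzero terms bounded in terms of $\ell$, except the application of Eq. (8) to $\mu$. That step can be localized as follows.

Let $\nu\propto q\,e^W$, where $W$ is any partial sum of the terms $\rho b_s-\boldsymbol\xi_s\cdot\mathbf x$. Let $f$ be a bounded function of the bits in a set $S$ of bounded size. Split $W=W'+W''$, where $W'=O(\rho)$ collects the at most $\ell|S|$ terms with $\mathcal L(s)\cap S\ne\emptyset$. The distribution $\nu''\propto q\,e^{W''}$ has the same marginal on $S$ as $q$, so Eq. (8) gives

$$
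E_\nu[f]=\langle f\rangle+\mathrm{Cov}_{\nu''}[f,W']+O(\rho^2).
$$

In particular, $E_\nu[f]=\langle f\rangle+O(\rho)$ for all such $\nu$ and $f$. Applying this weaker estimate to $\nu''$ and the functions $f$, $W'/\rho$, and $fW'/\rho$ yields $\mathrm{Cov}_{\nu''}[f,W']=\mathrm{Cov}[f,W']+O(\rho^2)$. Since $\mathrm{Cov}[f,W'']=0$, we obtain $E_\nu[f]=\langle f\rangle+\mathrm{Cov}[f,W]+O(\rho^2)$ uniformly in $N$ and $K$, as required.

Like the original theorem, all of these statements concern weak checks. They make no claim about the limit $\rho\to\infty$ of hard parity constraints.
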